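# Lifting Is Necessary: The Number of Variables in Convex Programs for Phase Retrieval and Bilinear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known sample-optimal convex programs for phase retrieval and bilinear regression in dimension $d$ either lift to about $d^2$ variables or require an anchor correlated with the ground truth. We prove that this is unavoidable, even without noise, and we determine the trade-off. For Gaussian phase retrieval, the best anchor-free convex relaxation with $D$ variables needs $d^{2\pm o(1)}/\sqrt D$ observations. For Gaussian bilinear regression, every relaxation with $d^{2-\varepsilon}$ variables fails at every polynomial sample size, even with a good anchor. Minimizing a convex loss can do more. With an anchor of correlation $\rho\le d^{-\varepsilon}$, its optimal error exponent is $\rho^2+D/d^2$ up to logarithms, and a partially lifted version of Bahmani's difference-of-convex estimator attains it. The lower bounds allow arbitrary lifts and arbitrary convex constraints or losses.

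## 1 Introduction

Let $x_\star$ be an unknown signal, observed through $n$ independent equations of one of two kinds:
$$y_i=|\langle a_i,x_\star\rangle|\qquad\text{(phase retrieval)},\tag{1}$$
$$y_i=\langle a_i^{(1)},x_\star^{(1)}\rangle\,\langle a_i^{(2)},x_\star^{(2)}\rangle\qquad\text{(bilinear regression)}.\tag{2}$$
All design vectors are independent and standard normal in $\mathbb R^d$. We write $r\in\{1,2\}$ for the number of blocks in the signal.

Two families of convex programs solve these problems from $O(d)$ observations. The first replaces the signal by a matrix and has about $d^2$ variables [5, 6]. The second has $O(d)$ variables but needs an approximation of the signal, called an anchor [2, 4, 16]. Bahmani [2] extended the second family to difference-of-convex observations, including (2), and identified the oracle that supplies the anchor as the strongest assumption of the method. We ask whether some other convex program can avoid both the lift and the anchor, and what can be achieved in between.

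Throughout, $D\ge d$ is the number of variables (smaller programs can be padded), and
$$\delta=\sqrt D/d .$$
The constants $c,C$ may depend on parameters declared fixed. The notation $\tilde O$ hides such constants and powers of $\log d$. In the lower bounds, $d$ is sufficiently large.

### 1.1 Statistical and computational assumptions

**Anchors.** In bilinear regression we allow a known anchor with correlation $\rho$ to each factor. Taking it as an extra coordinate axis, the factors become $(\rho,\bar\rho\,x_\star^{(j)})\in\mathbb R^{1+d}$, where $\bar\rho=\sqrt{1-\rho^2}$. Then (2) reads
$$y=\prod_{j=1}^2\big(\rho\, b_j+\bar\rho\,\langle a^{(j)},x_\star^{(j)}\rangle\big),\tag{3}$$
where $b\in\mathbb R^2$ is standard normal and observed. The case $\rho=0$ is anchor-free. Phase retrieval is treated without an anchor. One observation, including its design, is denoted by $\omega$.

**Signals.** The lower bounds are stated for random signals. They therefore apply to any program, deterministic or randomized, that is meant to work for every signal.

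**Lifts.** A *lift* is a Borel map $\Phi$ from signals to $\mathbb R^D$ such that, outside a null set, $\Phi(x)$ determines $x$ up to sign or reciprocal scaling. It need not be continuous or computable.

**Relaxations.** A *relaxation* consists of a lift $\Phi$, a convex function $F:\mathbb R^D\to\mathbb R$, and convex sets $\mathcal C(\omega)$ that contain $\Phi(x)$ whenever $x$ solves the equation $\omega$. The program is
$$\text{minimize } F(z)\quad\text{subject to}\quad z\in\mathcal C(\omega_i),\quad i=1,\dots,n .$$
It is *exact* if $\Phi(x_\star)$ is its only solution. PhaseLift, nuclear norm minimization, and PhaseMax with a fixed or random anchor are examples.

**Convex losses.** A *convex loss* consists of a compact convex set $\mathcal Z\subset\mathbb R^D$ and a real Borel function $\ell(z;\omega)$ that is convex in $z\in\mathbb R^D$. The program minimizes
$$R_n(z)=\frac1n\sum_{i=1}^n\ell(z;\omega_i)$$
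over $\mathcal Z$. A *$\tau$-minimizer* is a point whose value is within $\tau$ of the minimum. Regularizers and auxiliary variables are included in this form. So is the estimator of [2] with a given anchor, restricted to a large ball.

## 2 The estimators and the main results

**Theorem 1 (relaxations).** *Fix $\varepsilon\in(0,1)$ and $\kappa>0$. Let $D\le d^{2-\varepsilon}$, and let $x_\star$ have independent $N(0,1/d)$ entries. In each of the following cases, every relaxation with $D$ variables is exact with probability $o(1)$, uniformly over relaxations.*

*(a) Phase retrieval with $n\le d^{2-\varepsilon}/\sqrt D$.*

*(b) Bilinear regression with $n\le d^\kappa$ and an anchor of any fixed correlation $\rho\in[0,1)$.*

Thus a relaxation that solves phase retrieval from $d^{1+o(1)}$ observations needs $d^{2-o(1)}$ variables. For bilinear regression, even a good anchor does not help a relaxation. The estimator of [2] escapes part (b) because it minimizes a loss, and the next theorem covers all losses.

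**Theorem 2 (convex losses).** *Fix $\varepsilon\in(0,1)$ and let $D\le d^{2-\varepsilon}$. Put*
$$\mathcal E=\begin{cases}(\rho^2+D/d^2)\log^C d&\text{for bilinear regression with }\rho\le d^{-\varepsilon},\\ d^{\varepsilon}\sqrt D/d&\text{for phase retrieval.}\end{cases}$$
*For every convex loss in $D$ variables and every $\tau>0$, there is a point $z_0\in\mathcal Z$ such that the following hold for all but a $1/d$ fraction of the signals with unit-norm blocks.*

*(a) For every $n$ and every $z\in\mathcal Z$,*
$$\mathbb P\big(R_n(z_0)\le R_n(z)+\tau\big)\ge d^{-C}e^{-n\mathcal E}.$$

*(b) For all large $n$, the point $z_0$ is a $\tau$-minimizer with probability at least $\frac12e^{-n\mathcal E}$.*

*Consequently, suppose that for half of the signals a lift $\Phi(x_\star)$ is the unique minimizer of $R_n$ with probability at least $1-\beta$, where $\beta>0$. Then*
$$n\,\mathcal E\ge\log(1/\beta)-C\log d.\tag{4}$$

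The point $z_0$ does not depend on the signal. Part (b) therefore applies to any rule for decoding the minimizer, provided the rule tolerates some positive optimization error. A condition such as this tolerance, or the lift in (4), is needed because one exact real number can encode the whole sample.

The guarantee in [2, Theorem 2] has failure probability $e^{-cn}$. Theorem 2 shows that such a guarantee requires $\rho\ge d^{-o(1)}$ or $D\ge d^{2-o(1)}$.

We now describe two programs that attain these bounds. Each uses a fixed matrix $U$ with $m$ orthonormal columns. For phase retrieval, take the lift $\Phi(x)=xx^{\mathsf T}U\in\mathbb R^{d\times m}$ and solve
$$\max_Z\ \operatorname{tr}(U^{\mathsf T}Z)\quad\text{subject to}\quad U^{\mathsf T}Z=Z^{\mathsf T}U,\qquad\begin{pmatrix}y_i^2&a_i^{\mathsf T}Z\\ Z^{\mathsf T}a_i&U^{\mathsf T}Z\end{pmatrix}\succeq0\quad(i\le n).\tag{5}$$

For bilinear regression, let $u,v$ be the unit factors. Here the anchor coordinate, if there is one, is included in the factors and in the design. Put $\bar x=(u;v)/\sqrt2$ and $a=(a^{(1)};a^{(2)})$. Section 4.2 gives a universal bounded function $\psi$ with $\mathbb E[\psi(y)aa^{\mathsf T}]=\bar x\bar x^{\mathsf T}$. For a parameter $\alpha\in(0,1]$ and matrices $Z=(Z_1;Z_2)$ with $m$ columns and $\|Z\|_F\le2$, set
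$$\begin{aligned}\ell(Z;\omega)={}&\big|\langle Z_1^{\mathsf T}a^{(1)},Z_2^{\mathsf T}a^{(2)}\rangle-y\big|+\tfrac12\|Z_1^{\mathsf T}a^{(1)}\|^2+\tfrac12\|Z_2^{\mathsf T}a^{(2)}\|^2\\&+\sqrt2\,\|Z\|_*-\tfrac{2\sqrt2}{\alpha}\,\psi(y)\,\langle U^{\mathsf T}a,Z^{\mathsf T}a\rangle .\end{aligned}\tag{6}$$
The first line is the maximum of two convex quadratics, as in [2, 3]. The last term replaces the oracle.

**Theorem 3 (matching programs).** *There are absolute constants $c_0,c,C>0$ such that the following hold.*

*(a) Let $\alpha=\|U^{\mathsf T}x_\star\|/\|x_\star\|$ and $n\ge Cd/\alpha$. Then (5) is exact with probability at least $1-Ce^{-c\alpha n}$.*

*(b) Suppose that $\big|\|U^{\mathsf T}\bar x\|/\alpha-1\big|\le c_0$ and $n\ge Cd/\alpha^2$. With probability at least $1-Ce^{-c\alpha^2n}$, every $\tau$-minimizer for (6) with $0\le\tau\le c_0^2$ satisfies $\|Z_1Z_2^{\mathsf T}-uv^{\mathsf T}\|_F\le C\tau$.*

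In (a) we have $D=md$, and $\alpha\ge c\sqrt D/d$ for 99% of signals. Hence $O(d^2/\sqrt D)$ observations suffice, which matches Theorem 1(a).

In (b), let the first column of $U$ be the normalized anchor, and let the others be coordinate vectors in the first block. Then $\alpha^2=\rho^2+\bar\rho^2(m-1)/(2d)$ satisfies the hypothesis for all but a $2e^{-cm}$ fraction of signals. The exponent is of order $\rho^2+D/d^2$, which matches Theorem 2.

At confidence $1-e^{-d}$, (4) gives $n\ge d^3/(D\log^Cd)$ for anchor-free bilinear regression. We do not prove this for general losses at constant confidence. The theorems also concern a single convex program. They do not limit procedures that first compute an anchor by other means.

Both lower bounds come from one statement about Gaussian space. Let $\gamma$ be the standard Gaussian measure on $(\mathbb R^d)^r$, and let $\theta$ be uniform on $(\mathbb S^{d-1})^r$. Split $\xi\in(\mathbb R^d)^r$ into the coordinates $s_j=\langle\xi^{(j)},\theta^{(j)}\rangle$ and the orthogonal part $\xi_\perp$. For a law $\nu$ on $\mathbb R^r$, let $\gamma_{\theta,\nu}$ be the law under which $s\sim\nu$ and $\xi_\perp$ is an independent standard Gaussian.

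Given a fixed constant $A$ and a number $B\ge1$, call $\nu$ *$B$-admissible* if it has mean zero and invertible covariance $\Sigma$, and
$$\|s\|^2\le A\log d,\qquad\|\Sigma^{-1}s\|\le B\qquad\text{on its support.}$$
The law $\nu$ may be discrete, so $\gamma_{\theta,\nu}$ may be singular with respect to $\gamma$.

**Proposition 1.** *Fix $A,\varepsilon,\kappa>0$. Let $V$ be a space of bounded Borel functions on $(\mathbb R^d)^r$ with $\dim V\le D$. Let $\nu$ be $B$-admissible with $B\delta\le d^{-\varepsilon}$. With probability at least $1-d^{-\kappa}$ over $\theta$, there is a function $k$ with $\sup|k|=\tilde O(B\delta)$ such that*
$$\Big|\int(1+k)f\,d\gamma_{\theta,\nu}-\int f\,d\gamma\Big|\le d^{-\kappa}\sup|f|\qquad\text{for all }f\in V.$$

For Theorem 2 we take $\xi$ to be the design and $\theta$ the signal. For Theorem 1 the roles are reversed, and we use the following geometric consequence.

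**Lemma 1.** *Fix $A,\varepsilon,\kappa>0$. Let $\gamma(\mathcal Y)\ge d^{-2}$, and let $\Phi:\mathcal Y\to\mathbb R^D$ be Borel. There is a point $z_0\in\operatorname{conv}\Phi(\mathcal Y)$ with the following property. For each $B$-admissible $\nu$ with $B\delta\le d^{-\varepsilon}$, with probability at least $1-d^{-\kappa}$ over $\theta$,*
$$z_0\in\operatorname{conv}\{\Phi(\xi):\ \xi\in\mathcal Y,\ s\in\operatorname{supp}\nu\}.$$

### 2.1 Related work

The endpoints of Theorem 3(a) are known. For $m=1$, program (5) is PhaseMax [4, 16] after a change of variables, and Goldstein and Studer [16] showed that $O(d^{3/2})$ observations suffice with a random anchor. With a full lift, $O(d)$ observations suffice [6]. The threshold in [10] is sharp for PhaseMax but concerns only that program. Program (6) builds on [2], its matrix version [3], and the nuclear norm regularization in [19]. We know of no earlier superlinear lower bound on the number of variables for (1) or (2).

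Dimension lower bounds for convex surrogate losses appear in [14, 22]. We borrow their observation that a point stays optimal as long as the mean of one $D$-dimensional subgradient is preserved. Those results, and the bounds in terms of VC dimension in [7], require success over a rich family of distributions. Here the design is one fixed Gaussian law. Compton and Schramm [9] prove a barrier for convex functions of the residuals in a linear model. The statistical query and extension complexity bounds in [13, 20] concern computationally hard problems, whereas (1) and (2) are solvable in polynomial time.

Hermite analysis of distributions with a hidden direction comes from [11, 12], and the study of functions on random slices from [17]. The new step in Proposition 1 is a bounded reweighting of the slice that matches nearly $d^2$ arbitrary moments at once. Lemma 4 adapts the reweighting of [8], which is related to the normalizations of Forster [15] and Maronna [21].

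## 3 Main proofs

The reason for the threshold $d^2$ is as follows. In a space of low-degree polynomials of dimension much less than $d^2$, every element is nearly affine along a random direction. An admissible law can be reweighted to reproduce any linear functional on affine functions. Repeating this correction makes the error smaller than any fixed power of $d$.

We use two classical facts. A polynomial $P$ of degree $K$ in Gaussian variables satisfies $\|P\|_p\le(p-1)^{K/2}\|P\|_2$ for $p\ge2$ (hypercontractivity). The orthonormal Hermite polynomials $H_l$, $l\in\mathbb N^r$, satisfy $|H_l(s)|\le Ce^{\|s\|^2/4}$ (Cramér's inequality). Lemmas 2–6 are in the appendix.

### 3.1 A Hermite proof of Proposition 1

Norms and inner products of functions are taken in $L_2(\gamma)$. Expand
$$f=\sum_lH_l(s)f_l(\xi_\perp).$$
A superscript $\le j$ denotes projection onto polynomials of degree at most $j$. Let $W_j$ be the span of the constants and all $f^{\le i}$ with $f\in V$ and $i\le j$. Fix integers $J\ge 2+2(\kappa+1)/\varepsilon$ and $L\ge A+8\kappa+24$, and put $K=JL$. Then $\dim W_K\le CD$.

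**Step 1: elements of $W_K$ are nearly affine in $s$.** We claim that, with probability at least $1-d^{-\kappa-1}$,
$$\Big(\sum_{|l|\ge2}\|f_l\|^2\Big)^{1/2}\le\tilde O(\delta)\|f\|\qquad\text{for all }f\in W_K.\tag{7}$$
The square of the left side is at most $\sum_{j,j'}\|\partial_{s_j}\partial_{s_{j'}}f\|^2$. Each derivative here is the inner product of a block of $\nabla^2f$ with $\theta^{(j)}\theta^{(j')\mathsf T}$. Also $\int\|\nabla^2f\|_F^2\,d\gamma\le K^2\|f\|^2$.

The mean of $\theta^{(j)}\theta^{(j')\mathsf T}$ is $0$ or $I/d$. It contributes at most $Kd^{-1/2}\|f\|\le K\delta\|f\|$. For the centered part, every fixed matrix $M$ satisfies
$$\big\|\langle M,\ \theta^{(j)}\theta^{(j')\mathsf T}-\mathbb E\,\theta^{(j)}\theta^{(j')\mathsf T}\rangle\big\|_{L_p}\le Cp\|M\|_F/d .$$
To see this, remove the trace of $M$ if $j=j'$, multiply the unit vectors by independent Gaussian radii, and use hypercontractivity.

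Sum over an orthonormal basis of $W_K$ and apply Minkowski's inequality. The Hilbert–Schmidt norm of the centered operator on $W_K$ then has $L_p$ norm at most $Cp\delta$. Markov's inequality with $p=C\log d$ gives (7).

By Lemma 2 and Markov's inequality, with probability at least $1-d^{-\kappa-1}$ we also have
$$\sum_{|l|\ge L}\|f_l^{\le K}\|\le Cd^{\kappa+2-L/4}\|f\|\qquad\text{for all }f\in V.\tag{8}$$
Fix $\theta$ for which (7), (8), and the identity in Lemma 3 hold.

**Step 2: one correction.** For $h\in W_j$ with $j\le K-L$, define
$$Th=h_0(\xi_\perp)+\sum_{i=1}^r(\Sigma^{-1}s)_i\,h_{e_i}(\xi_\perp),$$
where $e_i$ are the unit multi-indices. By Lemma 3, for $f\in V$,
$$\int(Th)f\,d\gamma_{\theta,\nu}=\sum_l\langle p_l,f_l\rangle,\qquad p_l=\mathbb E_\nu[H_l]\,h_0+\sum_i\mathbb E_\nu[(\Sigma^{-1}s)_iH_l]\,h_{e_i}.$$
Since $\nu$ has mean zero and covariance $\Sigma$, we have $p_l=h_l$ for $|l|\le1$. Hence
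$$\langle h,f\rangle-\int(Th)f\,d\gamma_{\theta,\nu}=\sum_{|l|\ge2}\langle h_l-p_l,f_l\rangle .$$

Each $h_l-p_l$ has degree at most $j$. By Cramér's inequality its norm is at most $Cd^{A/4}B\|h\|$. By (8) and $B\le d$, the terms with $|l|\ge L$ sum to at most $d^{-\kappa-1}\|h\|\|f\|$ in absolute value.

The other terms sum to $\langle P,f\rangle$, where
$$P=\sum_{2\le|l|<L}H_l\,(h_l-p_l).$$
This polynomial has degree at most $j+L$. Its norm is $\tilde O(B)\|h\|$, because $|H_l|=\tilde O(1)$ on the support of $\nu$ when $|l|<L$.

Let $h'$ be the orthogonal projection of $P$ onto $W_{j+L}$. Since $f^{\le j+L}\in W_{j+L}$, we have $\langle P,f\rangle=\langle h',f\rangle$ for $f\in V$. Since $P$ has only components with $|l|\ge2$, (7) gives
$$\|h'\|^2=\langle P,h'\rangle\le\tilde O(\delta)\|P\|\|h'\|.$$
We have shown that
$$\Big|\langle h-h',f\rangle-\int(Th)f\,d\gamma_{\theta,\nu}\Big|\le d^{-\kappa-1}\|h\|\|f\|,\qquad\|h'\|\le\tilde O(B\delta)\|h\|\le d^{-\varepsilon/2}\|h\|.\tag{9}$$

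**Step 3: iteration.** Start from $h^{(0)}=1$ and put $h^{(t+1)}=(h^{(t)})'$. In the first step the terms involving $\Sigma^{-1}s$ vanish. Thus $Th^{(0)}=1$ and $\|h^{(1)}\|=\tilde O(\delta)$.

Let $\tilde k=\sum_{1\le t<J}Th^{(t)}$. Summing (9) and using $\|h^{(J)}\|\le d^{-\kappa-1}$ gives
$$\Big|\int f\,d\gamma-\int(1+\tilde k)f\,d\gamma_{\theta,\nu}\Big|\le Cd^{-\kappa-1}\|f\| .$$
Hypercontractivity in $\xi_\perp$ gives $\|\tilde k\|_{L_p(\gamma_{\theta,\nu})}\le p^{K/2}\tilde O(B\delta)$. Take $p=(\kappa+1)\log d$, and obtain $k$ by truncating $\tilde k$ at $e$ times this bound. The truncation changes $\tilde k$ by at most $e^{-p}=d^{-\kappa-1}$ in $L_1(\gamma_{\theta,\nu})$. This proves the proposition. ∎

The construction is explicit, so $k$ is measurable in any parameter on which $V$ and $\nu$ depend measurably.

### 3.2 Proof of Lemma 1

Choose $\mathcal Y'\subset\mathcal Y$ of measure at least $d^{-2}/2$ on which $\Phi$ is bounded. Apply Lemma 4(a) to $G=\mathbb 1_{\mathcal Y'}\cdot(1,\Phi)$ with $\eta=d^{-2}/4$. This gives a weight $w$ with $\int_{\mathcal Y'}w\,d\gamma>0$. Put
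$$z_0=\int_{\mathcal Y'}w\,\Phi\,d\gamma\Big/\int_{\mathcal Y'}w\,d\gamma .$$

The span $V$ of the coordinates of $wG$ has an orthonormal basis $f_1,f_2,\dots$ bounded by $Cd^2$. Apply Proposition 1, with a sufficiently large exponent in place of $\kappa$, to $V$ and to each space $f_jV$. Each of these spaces has dimension at most $D+1$.

By a union bound and Lemma 5, with probability at least $1-d^{-\kappa}$ there is $k$ with $|k|\le1/2$ and
$$\int(1+k)\,wG\,d\gamma_{\theta,\nu}=\int wG\,d\gamma .$$
Thus $z_0$ is the mean of $\Phi$ under a probability measure carried by $\{\xi\in\mathcal Y:s\in\operatorname{supp}\nu\}$. In finite dimension, the mean of a bounded random vector lies in the convex hull of its values. This also gives $z_0\in\operatorname{conv}\Phi(\mathcal Y)$. ∎

### 3.3 Proof of Theorem 1

Put $\xi_\star=\sqrt d\,x_\star$, and regard $\Phi$ as a function of $\xi$.

**Part (b).** Let $\mathcal Y$ be a set of measure $1/d$ on which $F\circ\Phi$ takes its smallest values. Take $z_0$ from Lemma 1. By convexity, $F(z_0)\le F(\Phi(\xi_\star))$ whenever $\xi_\star\notin\mathcal Y$. Also $z_0\ne\Phi(\xi_\star)$ almost surely. It remains to show that $z_0$ is feasible with probability $1-o(1)$.

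Consider one observation and put $\theta^{(j)}=a^{(j)}/\|a^{(j)}\|$. After rescaling, (3) becomes
$$(s_1+m_1)(s_2+m_2)=y',\qquad m_j=\frac{\rho\, b_j\sqrt d}{\bar\rho\,\|a^{(j)}\|}.$$
The coordinates $s$ of $\xi_\star$ are standard normal and independent of $(a,b)$. So $\theta$ is uniform and independent of $(m,y')$. With probability at least $1-d^{-\kappa-1}$, both $\|m\|^2$ and $|y'|$ are at most $C\log d$.

Let $t=1+\sqrt{2|y'|}+32\|m\|$. The four points $\pm(t,y'/t)$ and $\pm(y'/t,t)$ have coordinate product $y'$ and norm at most $2t$. Their uniform law has covariance $\Sigma_0\succeq t^2I/8$.

Multiply the mass of each point $p$ by $1+\langle m,\Sigma_0^{-1}p\rangle\in[\frac12,\frac32]$. The new law has mean $m$ and covariance $\Sigma_0-mm^{\mathsf T}\succeq t^2I/16$. Its translate by $-m$ is $48$-admissible and is supported on solutions of the equation.

Lemma 1, with exponent $\kappa+1$, now gives $z_0\in\mathcal C(\omega)$ with probability at least $1-2d^{-\kappa-1}$. A union bound over the observations finishes part (b).

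**Part (a).** An equation with small $y_i$ has no sufficiently admissible law on its solutions. There are fewer than $d$ such equations, so we satisfy them exactly. Put
$$\theta_i=\frac{a_i}{\|a_i\|},\qquad y_i'=|\langle\theta_i,\xi_\star\rangle|,\qquad\sigma=d^{\varepsilon/4}\delta,\qquad S=\{i:y_i'<\sigma\}.$$
Then $\sigma\le d^{-\varepsilon/4}$ and $\mathbb E|S|\le n\sigma\le d^{1-3\varepsilon/4}$.

Let $E$ be the orthogonal complement of $\{\theta_i\}_{i\in S}$, with dimension $d'$ and projector $\Pi$. Put $\xi_0=\xi_\star-\Pi\xi_\star$ and $N=\lfloor\|\xi_\star\|^2\rfloor$. Let $\mathcal F$ be the σ-field generated by $S$, $(a_i)_{i\in S}$, $\xi_0$, and $N$.

*Typical behavior.* With probability $1-o(1)$, we have $|S|\le d^{1-\varepsilon/2}$ and $N=(1+o(1))d$. Given $\xi_\star$ and $S$, the vectors $\theta_i$ are independent.

For $i\in S$, their components orthogonal to $\xi_\star$ have uniform directions and length $1-o(1)$. As $|S|=o(d)$, their Gram matrix is at least $I/4$ with probability $1-o(1)$ [23]. On this event $\|\xi_0\|\le2\sigma\sqrt{|S|}$.

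For $i\notin S$, the conditional law of $\theta_i$ has density at most $2$ on the sphere. So, with probability $1-o(1)$, all $i\notin S$ satisfy
$$|\langle\theta_i,\xi_0\rangle|\le C\|\xi_0\|\sqrt{\frac{\log d}{d}}\le\frac\sigma2,\qquad\|\Pi\theta_i\|\ge\frac12,\qquad y_i'\le C\sqrt{\log d}.\tag{10}$$

*The competing point.* Parametrize $\xi_0+E$ by $\xi=\xi_0+v\xi'$, where
$$v^2=(N-\|\xi_0\|^2)/d'=1+o(1).$$
Let $\gamma'$ be the standard Gaussian law of $\xi'\in E$. The shell $N\le\|\xi\|^2<N+1$ is the set $d'\le\|\xi'\|^2<d'+v^{-2}$. Its $\gamma'$-measure is at least $c/\sqrt d$.

Given $\mathcal F$, the vector $\xi_\star$ lies in this shell. Its density there is proportional to
$$e^{-\|\xi\|^2/2}\,(1-\pi(\xi))^{n-|S|},\qquad\pi(\xi)=\mathbb P_\theta(|\langle\theta,\xi\rangle|<\sigma).$$
On the shell, $\pi\le1/2$ and $\pi$ varies by $O(\sigma/d)$. Since $n\sigma\le d$, the conditional law of $\xi_\star$ is within a constant factor of $\gamma'$ conditioned on the shell.

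Let $\mathcal Y$ be the $1/d$ fraction of the shell on which $F\circ\Phi$ is smallest. Take $z_0$ from Lemma 1 in dimension $d'$. As before, with probability $1-o(1)$ we have $F(z_0)\le F(\Phi(\xi_\star))$ and $z_0\ne\Phi(\xi_\star)$.

*Feasibility.* Every point of $\mathcal Y$ solves the equations in $S$, so $z_0$ satisfies their constraints. For $i\notin S$, the equation reads
$$\big|\langle\theta_i,\xi_0\rangle+v\|\Pi\theta_i\|\,s\big|=y_i',\qquad s=\langle\xi',\Pi\theta_i\rangle/\|\Pi\theta_i\|.$$
Under (10), its two solutions have opposite signs and magnitudes comparable to $y_i'$. The mean-zero law $\nu_i$ on them is $(C/\sigma)$-admissible, and $\delta/\sigma=d^{-\varepsilon/4}$.

Given $\mathcal F$, the joint law of the signal and the remaining designs is invariant under rotations of $E$. These rotations preserve $\nu_i$. Hence the direction of $\Pi\theta_i$ is uniform given $\mathcal F$ and $\nu_i$. Lemma 1 with exponent $3$ and a union bound show that $z_0$ is feasible with probability $1-o(1)$. ∎

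### 3.4 Proof of Theorem 2

Let $P_x$ be the law of an observation for the signal $x$, and put $s_j=\langle a^{(j)},x^{(j)}\rangle$. We treat bilinear regression first.

**Step 1: making the conditional laws admissible.** Write $t=\rho b+\bar\rho s$, so that $y=t_1t_2$. For a large constant $A_0$, the set
$$\mathcal T=\{t:\ d^{-3}\le|t_1t_2|\le A_0\log d,\quad(|t_1|-|t_2|)^2\le A_0\log d\}$$
has Gaussian measure at least $1-d^{-2}$. Let $\nu_y^0$ be the standard normal law conditioned on $t\in\mathcal T$ and $t_1t_2=y$.

This law is invariant under $t\mapsto-t$ and under exchanging the coordinates. The smaller eigenvalue of its covariance $\Sigma_y$ is therefore the second moment of $p=(|t_1|-|t_2|)/\sqrt2$. On its range, $p$ has density proportional to $e^{-p^2}(p^2+2|y|)^{-1/2}$. It follows that $\Sigma_y\succeq cI/\log d$.

Define a law $P_x'$ as follows.

1. Draw a standard normal $b$ conditioned on $\|b\|^2\le A_0\log d$.
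2. Independently, draw $y$ from the law of $t_1t_2$ given $\mathcal T$.
3. Draw $t$ from $(1+\rho\langle b,\Sigma_y^{-1}t\rangle)\,\nu_y^0$, and put $s=(t-\rho b)/\bar\rho$.
4. Leave the rest of the design Gaussian.

Given $\lambda=(b,y)$, the vector $t$ has mean $\rho b$ and covariance $\Sigma_y-\rho^2bb^{\mathsf T}$. So the conditional law $\nu_\lambda$ of $s$ is $\tilde O(1)$-admissible, and $a\sim\gamma_{x,\nu_\lambda}$.

Comparing Gaussian densities shows that $dP_x'/dP_x=1+\tilde O(\rho+d^{-2})$, except on a set of $P_x$-probability $O(d^{-2})$ where it vanishes. Let $P_0$ be the law with the same $\lambda$ and an independent $a\sim\gamma$. It does not depend on $x$.

**Step 2: the point $z_0$.** Apply Lemma 4(b) under $P_0$, with $\eta=d^{-C_1}$ and a small tolerance $\tau_1$. This gives $z_0$, $w$, and $g$. If $C_1$ is large, the density bound in Lemma 3 and the Cauchy–Schwarz and Markov inequalities give $P_x'(w<1)\le d^{-2}$ for all but a $d^{-2}$ fraction of signals.

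Put $f_z=w\langle g,z-z_0\rangle$, so that $\mathbb E_0f_z\ge0$. Let $V$ consist of the functions $w\langle g,e\rangle$, where $e$ lies in the span of the eigenvectors of $\mathbb E_0[w^2gg^{\mathsf T}]$ with eigenvalue at least $\tau_1^2$. By Lemma 4(b),
$$\sup f^2\le(1+\Lambda)\,\mathbb E_0f^2\qquad\text{for all } f\in V,$$
where $\Lambda=D/\eta\le d^C$. Each $f_z$ is uniformly within $\tau_1\sqrt{1+\Lambda}\operatorname{diam}\mathcal Z$ of some $f_z'\in V$. Choose $\tau_1$ so that this distance and $\tau_1$ are both at most $\tau/100$.

**Step 3: reweighting.** Let $f_1,f_2,\dots$ be an orthonormal basis of $V$, and put $f_0=1$. For each $\lambda$, apply Proposition 1 to the sections at $\lambda$ of the spaces $f_jV$. Use $k_j=0$ when it fails.

By Fubini's theorem and Markov's inequality, the hypothesis of Lemma 5 holds for $(P_0,P_x')$ for all but a $d^{-2}$ fraction of signals. It holds with $\zeta=d^{-C_2}$, where $C_2$ is as large a constant as we wish. So for any $u$ with $\|u\|_\infty\le\zeta$, there is $k=\tilde O(\delta)$ with
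$$\mathbb E_{P_x'}[(1+k)f_i]=\mathbb E_0f_i+u_i\qquad(i\ge1).$$

Put $q=(1+k)\,w\,dP_x'/dP_x$ and $\bar q=\mathbb E_xq$. Then $0\le q\le2w$. Outside a set of probability $O(d^{-2})$, we have $q=1+\tilde O(\rho+\delta)$. Thus $\bar q=1+o(1)$ and
$$\mathbb E_xq^2/\bar q^{\,2}\le e^{\mathcal E}.\tag{11}$$

For phase retrieval, let $P_x'$ be $P_x$ conditioned on $\sigma\le y\le\sqrt{A_0\log d}$, where $\sigma=d^{\varepsilon/4}\delta$. Then $\nu_y$ is uniform on $\{\pm y\}$ and is $\max(1,1/y)$-admissible. Steps 2 and 3 go through with $k=\tilde O(\delta\max(1,1/y))$. The variance of $q$ is $O(\sigma)+\tilde O(\delta^2/\sigma)$, so (11) holds again.

**Step 4: proof of (b).** Take $u=0$. Then
$$\mathbb E_x[q\langle g,z-z_0\rangle]\ge-3\tau/100\qquad\text{for all }z\in\mathcal Z.$$
Let $Q=qP_x/\bar q$. The vector $g$ is bounded, so the law of large numbers and Lemma 4(b) show that $z_0$ is a $\tau$-minimizer with $Q^n$-probability tending to one. By Cauchy–Schwarz and (11), every event $\mathcal A$ satisfies $Q^n(\mathcal A)^2\le e^{n\mathcal E}P_x^n(\mathcal A)$. This proves (b).

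**Step 5: proof of (a).** Fix $z$ and put $M=\sup|f_z|$. Let $u$ be $\zeta$ times the normalized coefficient vector of $f_z'$, or zero if $f_z'=0$. For $X=\langle g,z-z_0\rangle+\tau/2$ we obtain
$$\mathbb E_x[qX]\ge\zeta\|f_z'\|_{L_2(P_0)}-\frac{3\tau}{100}+\frac{\bar q\tau}2\ge d^{-C}(M+\tau),\qquad|qX|\le2(M+\tau).$$

Write $q_i$ and $X_i$ for the values at $\omega_i$. Let $\mathcal A$ be the event that all $q_i>0$ and $\sum_iX_i\ge0$. On $\mathcal A$ we have $R_n(z_0)\le R_n(z)+\tau$. By exchangeability and Cauchy–Schwarz,
$$\begin{aligned}\bar q^{\,n-1}\,\mathbb E_x[qX]&=\mathbb E\Big[\frac1n\sum_iX_i\prod_jq_j\Big]\le\mathbb E\Big[\mathbb 1_{\mathcal A}\,X_1\prod_jq_j\Big]\\&\le2(M+\tau)\,\mathbb P(\mathcal A)^{1/2}\,(\mathbb E_xq^2)^{(n-1)/2}.\end{aligned}$$
Together with (11), this proves (a).

**Step 6: proof of (4).** The law of $\Phi(x)$ has no atoms. Choose $r_0>0$ so that every ball of radius $r_0$ contains $\Phi(x)$ for at most $1/8$ of the signals.

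When the minimizer is unique, the $\tau$-minimizers shrink to it as $\tau\to0$. Hence there is $\tau>0$ such that the following holds for at least $3/8$ of the signals. With probability at least $1-2\beta$, the point $\Phi(x)$ is a minimizer and all $\tau$-minimizers lie within $r_0$ of it.

One of these signals satisfies (a) and has $\|\Phi(x)-z_0\|>r_0$. Taking $z=\Phi(x)$ gives $2\beta\ge d^{-C}e^{-n\mathcal E}$. ∎

## 4 Analysis of the partially lifted programs

We use the following standard bound, which follows from Bernstein's inequality and a net [23]. If $a_i$ are standard normal, the pairs $(a_i,\psi_i)$ are i.i.d., and $|\psi_i|\le C$, then
$$\Big\|\frac1n\sum_i\psi_ia_ia_i^{\mathsf T}-\mathbb E[\psi_1a_1a_1^{\mathsf T}]\Big\|_{\rm op}\le t\tag{12}$$
with probability at least $1-2e^{-ct^2n}$, provided that $t\le1$ and $n\ge Cd/t^2$.

### 4.1 Phase retrieval

*Proof of Theorem 3(a).* Write $x=x_\star$, assume $\|x\|=1$, and put $P=UU^{\mathsf T}$.

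Let $Z$ be feasible and put $T=U^{\mathsf T}Z\succeq0$. The vectors $a_i$ span $\mathbb R^d$, so the range of $Z^{\mathsf T}$ lies in that of $T$. Thus $X=ZT^+Z^{\mathsf T}\succeq0$ satisfies
$$XU=Z,\qquad a_i^{\mathsf T}Xa_i\le y_i^2,\qquad\langle P,X\rangle=\operatorname{tr}T.$$

Suppose that $Y=\sum_i\lambda_ia_ia_i^{\mathsf T}$, with all $\lambda_i\ge0$, satisfies $Yx=Px$ and $Y\succeq2I$ on $x^\perp$. Then $Y-P\succeq0$ has kernel $\mathbb Rx$, and
$$\langle P,X\rangle\le x^{\mathsf T}Yx-\langle Y-P,X\rangle\le\alpha^2.$$
Equality forces $X=xx^{\mathsf T}$. So it suffices to construct $Y$.

Let $\epsilon=c_0\alpha$. Keep only the indices with $\epsilon\le y_i\le2\epsilon$. With the required probability, their number $N$ is at least $c\epsilon n$. Change signs so that $a_i=y_ix+a_i'$. The vectors $a_i'$ are standard normal in $x^\perp$ and independent of the $y_i$.

Apply Lemma 6 to $X_i=(a_i',y_i/\epsilon)$ and the unit sphere. It bounds from below the support function of the set $\{N^{-1}\sum_it_iX_i:|t_i|\le\frac12\}$. Hence this set contains a centered ball of absolute radius $c_1/4$.

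Let $\bar a$ and $\bar y$ be the averages of $a_i'$ and $y_i$. With the required probability, $\|\bar a\|\le c_0$ and $N^{-1}\sum_ia_i'a_i'^{\mathsf T}\succeq I/2$ on $x^\perp$.

Write $Px=\alpha^2x+p$, where $p\perp x$ and $\|p\|\le\alpha$. The vector $\bar yp/\alpha^2-\bar a$ has norm at most $3c_0$. For small $c_0$, there are therefore $|t_i|\le\frac12$ with
$$\sum_it_iy_i=0,\qquad\frac1N\sum_it_ia_i'=\frac{\bar y\,p}{\alpha^2}-\bar a.$$
Set $\lambda_i=\alpha^2(1+t_i)/(N\bar y\,y_i)$. Then $Yx=Px$. Also $\lambda_i\ge1/(8c_0^2N)$, so $Y\succeq2I$ on $x^\perp$ if $c_0\le1/6$. ∎

### 4.2 Bilinear regression

We first construct $\psi$. Let $p_\pm=\langle a,(u;\pm v)\rangle/\sqrt2$. These are independent standard normals, and $y=(p_+^2-p_-^2)/2$. By symmetry it suffices to have
$$\mathbb E\psi=0,\qquad\mathbb E[\psi p_-^2]=0,\qquad\mathbb E[\psi p_+^2]=1.$$
The function $\mathbb E[p_+^2-p_-^2\mid y]=2y$ is odd. The function $\mathbb E[p_+^2+p_-^2\mid y]\ge2|y|$ is even and unbounded. Together with the constant $1$ they are linearly independent, so a bounded solution $\psi$ exists.

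*Proof of Theorem 3(b).* Put $q_\star=U^{\mathsf T}\bar x/\|U^{\mathsf T}\bar x\|$ and $Z_\star=(u;v)q_\star^{\mathsf T}$. Let $\widehat\Sigma$ be the block-diagonal matrix of the two sample covariances, and put
$$\widehat A=\frac{2\sqrt2}{\alpha n}\sum_i\psi(y_i)\,a_ia_i^{\mathsf T}U .$$
By (12), with the required probability,
$$\|\widehat\Sigma-I\|_{\rm op}\le c_0,\qquad\|\widehat A-2Z_\star\|_{\rm op}=O(c_0).$$
Lemma 6 also gives
$$\frac1n\sum_i|a_i^{(1)\mathsf T}Ma_i^{(2)}|\ge\frac{c_1}2\|M\|_F\qquad\text{whenever }\operatorname{rank}M\le2.\tag{13}$$

Let $\mathcal M=\{(tu;v/t)q^{\mathsf T}:t>0,\ \|q\|=1\}$ be the set of exact solutions. For $Z_0=x_0q^{\mathsf T}\in\mathcal M$ and $\Delta=Z-Z_0$, define
$$\Delta_\perp=\Big(I-\frac{x_0x_0^{\mathsf T}}{\|x_0\|^2}\Big)\Delta(I-qq^{\mathsf T}),\qquad\Gamma=\widehat\Sigma Z_0+\frac{\sqrt2\,Z_0}{\|Z_0\|_F}-\widehat A.$$
Also put $h=(h_1;h_2)=\Delta q$ and $M=h_1(v/t)^{\mathsf T}+(tu)h_2^{\mathsf T}$. Then $Z_1Z_2^{\mathsf T}-uv^{\mathsf T}=M+\Delta_1\Delta_2^{\mathsf T}$.

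Expand the quadratic terms of (6) and use the subgradient inequality for the nuclear norm. This gives
$$R_n(Z)-R_n(Z_0)\ge\max\Big\{\frac14\|\Delta\|_F^2,\ \frac{c_1}2\|M\|_F\Big\}+\langle\Gamma,\Delta\rangle+\sqrt2\|\Delta_\perp\|_*.\tag{14}$$
The first entry of the maximum comes from dropping the absolute values. For the second, the quadratic remainders dominate $|a^{(1)\mathsf T}\Delta_1\Delta_2^{\mathsf T}a^{(2)}|$, and (13) applies.

Let $Z$ be a $\tau$-minimizer. First take $Z_0=Z_\star$. Then $\|\Gamma\|_{\rm op}=O(c_0)$ and $\|\Delta\|_*\le\sqrt2\|\Delta\|_F+\|\Delta_\perp\|_*$. So (14) gives $\|Z-Z_\star\|_F=O(c_0)$.

Next let $Z_0$ be a point of $\mathcal M$ nearest to $Z$. It is within $O(c_0)$ of $Z_\star$. Hence it is feasible, $t=1+O(c_0)$, and again $\|\Gamma\|_{\rm op}=O(c_0)$. The first-order conditions in $q$ and $t$ are
$$\Delta=hq^{\mathsf T}+\Delta_\perp,\qquad\langle h_1,tu\rangle=\langle h_2,v/t\rangle .$$
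The second condition makes the cross term in $\|M\|_F^2$ nonnegative, so $\|M\|_F\ge\|h\|/2$. Now (14) yields
$$\tau\ge\big(c_1/4-O(c_0)\big)\|h\|+\big(\sqrt2-O(c_0)\big)\|\Delta_\perp\|_*.$$
For small $c_0$ this gives $\|\Delta\|_F\le C\tau$, and the claim follows. ∎

## Appendix A Technical lemmas

### A.1 Lemmas used in Section 3

**Lemma 2.** *For fixed $K$ and $L$, and $\dim V\le D$,*
$$\mathbb E_\theta\sum_{|l|\ge L}\ \sup_{f\in V,\ \|f\|\le1}\|f_l^{\le K}\|\le C\sqrt D\,d^{-L/4}.$$

*Proof.* For independent uniform unit vectors $\vartheta,\vartheta'$, put
$$\mu_l=\mathbb E\langle\vartheta,\vartheta'\rangle^{2l}=\prod_{i<l}\frac{2i+1}{d+2i}.$$
The second moment matrix of $\vartheta^{\otimes l}$ has Frobenius norm $\mu_l^{1/2}$, so its operator norm is at most $\mu_l^{1/2}$.

Represent the Hermite component of $f$ of multidegree $l+i\in\mathbb N^r$ by a tensor $\mathsf F$ of the same norm, symmetric within each block. Differentiating $l_j$ times in each $s_j$ shows that the part of $f_l$ of multidegree $i$ has squared norm at most
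$$\prod_j\binom{l_j+i_j}{i_j}\ \|\mathsf F(\theta^{\otimes l},\cdot)\|^2.$$
Taking expectations and summing over $|i|\le K$ gives
$$\mathbb E\|f_l^{\le K}\|^2\le(|l|+1)^K\prod_j\mu_{l_j}^{1/2}\,\|f\|^2.$$
Now sum over an orthonormal basis of $V$. The $l$-th term in the lemma has mean at most $\sqrt D\prod_j(l_j+1)^K\mu_{l_j}^{1/4}$.

We have $\mu_{l+1}\le\frac34\mu_l$ for $l<d$, and $\mu_l\le\mu_d(d/l)^{(d-1)/3}$ for $l\ge d$. For fixed $l'$ we also have $\mu_{l'}\le Cd^{-l'}$. Therefore
$$\sum_{l\ge l'}(l+1)^K\mu_l^{1/4}\le Cd^{-l'/4}.$$
Every multi-index with $|l|\ge L$ dominates one of total degree $L$, and the result follows. ∎

**Lemma 3.** *Let $\nu$ be admissible. The mixture $\mathbb E_\theta\gamma_{\theta,\nu}$ has a density with $L_4(\gamma)$ norm at most $Cd^{A/2}$. For almost every $\theta$,*
$$\int\chi(s)\,p(\xi_\perp)\,f\,d\gamma_{\theta,\nu}=\sum_l\mathbb E_\nu[\chi H_l]\,\langle p,f_l\rangle$$
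*for all $f\in V$, all affine $\chi$, and all polynomials $p$ of degree at most $K$.*

*Proof.* Under the mixture and given $s$, the blocks are independent and rotation invariant. The squared norm $\|\xi^{(j)}\|^2$ is $s_j^2$ plus a chi-square variable with $d-1$ degrees of freedom. Dividing chi-square densities bounds the density of the mixture by $d^{A/2}\prod_j\sqrt d/\|\xi^{(j)}\|$. This gives the first claim.

The identity is immediate for the polynomials $f^{\le m}$. By the first claim and Hölder's inequality,
$$\mathbb E_\theta\int|f-f^{\le m}|^{3/2}\,d\gamma_{\theta,\nu}\to0.$$
So, along a subsequence, the left sides converge for almost every $\theta$. The right sides converge by Lemma 2, Cramér's inequality, and dominated convergence. It suffices to do this for a basis of $V$. ∎

**Lemma 4.** *Fix a probability measure and $\eta\in(0,1)$, and put $\Lambda=D/\eta$.*

*(a) For every bounded random vector $G\in\mathbb R^D$ there is a weight $w\in[0,1]$ with $\mathbb P(w<1)\le\eta$ and*
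$$\sup w^2\langle G,e\rangle^2\le\Lambda\,\mathbb E[w^2\langle G,e\rangle^2]\qquad\text{for all }e.$$

*(b) For every convex loss and every $\tau_1>0$ there are $z_0\in\mathcal Z$, a weight $w\in[0,1]$ with $\mathbb P(w<1)\le2\eta$, and a bounded random vector $g$ such that, for all $z\in\mathcal Z$ and $e\in\mathbb R^D$,*
$$\ell(z;\omega)-\ell(z_0;\omega)\ge\langle g(\omega),z-z_0\rangle-\tau_1\qquad\text{whenever }w(\omega)>0,$$
$$\mathbb E[w\langle g,z-z_0\rangle]\ge0,\qquad\sup w^2\langle g,e\rangle^2\le\tau_1^2\|e\|^2+\Lambda\,\mathbb E[w^2\langle g,e\rangle^2].$$

*Proof.* For $S\succ0$, put $w_S(G)=\min\{1,(G^{\mathsf T}S^{-1}G)^{-1/2}\}$. By Cauchy–Schwarz,
$$w_S^2\langle G,e\rangle^2\le e^{\mathsf T}Se.\tag{15}$$
If $S\succeq\Lambda\,\mathbb E[w_S^2GG^{\mathsf T}]$, then taking the trace against $S^{-1}$ gives
$$\mathbb P(w_S<1)\le D/\Lambda=\eta.\tag{16}$$

(a) Restrict to the range of $\mathbb E[GG^{\mathsf T}]$, and set $w=0$ on the null set where $G$ lies outside it. Define
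$$w_0=1,\qquad S_t=\Lambda\,\mathbb E[w_t^2GG^{\mathsf T}],\qquad w_{t+1}=w_{S_t}.$$
The weights are positive, and they decrease by induction. Hence (16) applies to every $S_t$. Take $w=\lim_tw_t$ and pass to the limit in (15) and (16).

(b) Choose a set $\Omega_0$ of probability at least $1-\eta$ on which the losses have a common Lipschitz constant $L_0$ near $\mathcal Z$. Mollify them to smooth convex functions $\tilde\ell$ that are within $\tau_1/2$ of $\ell$ on $\mathcal Z\times\Omega_0$. Put $g=\mathbb 1_{\Omega_0}\nabla\tilde\ell(z;\cdot)$ and $w=\mathbb 1_{\Omega_0}w_S(g)$. The map
$$(z,S)\mapsto\Big(\operatorname{proj}_{\mathcal Z}\big(z-\mathbb E[wg]\big),\ \ \tau_1^2I+\Lambda\,\mathbb E[w^2gg^{\mathsf T}]\Big)$$
is a continuous self-map of the compact convex set $\mathcal Z\times\{\tau_1^2I\preceq S\preceq(\tau_1^2+\Lambda L_0^2)I\}$. By Brouwer's theorem it has a fixed point $(z_0,S)$. The claims follow from convexity of $\tilde\ell$, the optimality condition for the projection, (15), and (16). ∎

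**Lemma 5.** *Let $P,P'$ be probability measures. Let $f_1,\dots,f_m$ be orthonormal in $L_2(P)$ and bounded by $M$, and put $f_0=1$. Suppose there are functions $k_j$ with $|k_j|\le1$ and*
$$\big|\mathbb E_{P'}[(1+k_j)f_jf_i]-\mathbb E_P[f_jf_i]\big|\le\zeta\le\frac1{2m}\qquad(0\le j\le m,\ 1\le i\le m).$$
*Then for every $u\in[-\zeta,\zeta]^m$ there is $k$ with $|k-k_0|\le8mM\zeta$ and $\mathbb E_{P'}[(1+k)f_i]=\mathbb E_Pf_i+u_i$ for all $i\ge1$.*

*Proof.* Take $k=k_0+\sum_{j\ge1}t_j(1+k_j)f_j$. The matrix of the resulting linear system for $t$ is within $1/2$ of the identity in the $\ell_\infty$ operator norm. The right side has entries at most $2\zeta$ in absolute value. Hence there is a solution with $\|t\|_\infty\le4\zeta$. ∎

### A.2 Lemma used in Section 4

The following is a standard form of the small-ball method; compare [3, Proposition 4].

**Lemma 6.** *Let $X_1,\dots,X_N$ be i.i.d., and let $\epsilon_i$ be independent random signs. Suppose that a set $\mathcal S$ satisfies*
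$$\inf_{M\in\mathcal S}\mathbb E\min\{1,|\langle X_1,M\rangle|\}\ge c_1,\qquad\mathbb E\sup_{M\in\mathcal S}\Big|\frac1N\sum_i\epsilon_i\langle X_i,M\rangle\Big|\le\frac{c_1}{16}.$$
*Then $\inf_{M\in\mathcal S}N^{-1}\sum_i|\langle X_i,M\rangle|\ge c_1/2$ with probability at least $1-e^{-c_1^2N/8}$.*

*Proof.* Symmetrization and contraction [18] bound the expected uniform deviation of the truncated averages by $c_1/4$. The bounded differences inequality adds at most $c_1/4$ with the stated probability. ∎

In both applications, the first hypothesis holds with an absolute $c_1$ by the Paley–Zygmund inequality. The expectation in the second is $O(\sqrt{d/N})$ for $N\ge d$. In Section 4.1 this follows from $\mathbb E\|X_1\|^2\le d+4$. In Section 4.2 it follows from $\mathbb E\|N^{-1}\sum_ia_i^{(1)}a_i^{(2)\mathsf T}\|_{\rm op}\le C\sqrt{d/N}$.
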